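# The Price of Adaptive Queries under Local Differential Privacy Is Quadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that some queries about an unknown distribution on a domain of size $J$ can be answered with $m$ users under $\epsilon$-local differential privacy (LDP) when they are known in advance. We ask how many users are needed when the queries arrive one by one from an analyst who sees everything the users have sent. Up to logarithmic factors, the worst-case answer is $\epsilon^2m^2$.

For the upper bound, we give a single pure $\epsilon$-LDP protocol with $\epsilon^2m^2\,\mathrm{polylog}(J,m)$ users and no prior knowledge of the queries. It answers any number of adaptive linear queries, with no loss in accuracy, as long as some offline protocol with $m$ users could have answered them. The offline protocol may be fully interactive. The result extends from linear queries to arbitrary statistical tasks.

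For the lower bound, we show that $d$ adaptive bounded linear queries with error $\alpha$ require $\Omega(\min(d,J^2)/(\alpha^2\epsilon^2))$ users, although $O(J\log d/(\alpha^2\epsilon^2))$ suffice offline. Hence the square is necessary. We also show that protocols that consult each user in only one round, such as sample splitting, can be exponentially worse than ours.

## 1 Introduction

In the local model of differential privacy, each of $n$ users holds a private value $v_i\in[J]$, drawn independently from an unknown distribution $p$. A server learns about $p$ only through randomized messages, and the messages themselves must protect the users. A basic goal is to estimate linear queries $\langle q,p\rangle$, where $q\in\mathbb R^J$.

**Offline versus adaptive queries:** When the queries are known beforehand, the messages can be tailored to them. A histogram with $d$ bins, for example, needs only $O(\log d)$ users at constant accuracy and privacy. In exploratory analysis, however, each query is chosen after looking at earlier results. Bassily [Bas18] formulated this problem in the local model, letting each query depend on all earlier messages. He showed that splitting the users into $d$ groups answers $d$ adaptive queries with $\|q\|_\infty\le1$ to within $\alpha$, using $O(d\log d/(\alpha^2\epsilon^2))$ users. This matches the offline cost of the hardest workloads on large domains, and he concluded that adaptivity carries no penalty.

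This leaves open the workloads for which the local model is most useful, namely those whose offline cost is far below $d$. For them, sample splitting can be exponentially wasteful. In the centralized model, the standard remedy is to test each query against a secret noisy threshold and pay only for surprising answers [HR10]. Here the analyst sees all that the server sees, so the server has no such secret.

In this work we determine how much adaptivity can cost relative to the best offline protocol *for the queries actually asked*.

### 1.1 Results and comparison to previous works

Table 1 lists the bounds. Throughout, $\epsilon\le1$, and $\tilde O$ hides factors polylogarithmic in $J$, $m$ and the inverse failure probability.

| Problem | Offline | Adaptive upper bound | Adaptive lower bound |
|---|---|---|---|
| Any tasks, any number of rounds | $m$ | $\tilde O(\epsilon^2m^2)$ (**Thm. 3.7**) | $\Omega(\epsilon^2m^2)$ in the worst case (**Cor. 4.3**) |
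| $d$ linear queries with $\lVert q\rVert_\infty\le1$ | $O\big(\frac{\min(d,J)}{\alpha^2\epsilon^2}\big)$ | $O\big(\frac{\min(d\log d,J^2)}{\alpha^2\epsilon^2}\big)$ [Bas18, DJW13] | $\Omega\big(\frac{\min(d,J^2)}{\alpha^2\epsilon^2}\big)$ (**Thm. 4.2**) |
| Disjoint sets, $\alpha=1/5$ | $O(1/\epsilon^2)$ | $\tilde O(1/\epsilon^2)$ (**Thm. 3.7**) | $\Omega(J^{2/3}/\epsilon^2)$ if users are not reused (**Thm. 4.4**) |

*Table 1: Numbers of users. The offline column and the lower bounds ask that each answer separately be correct with probability $2/3$. The adaptive upper bounds hold for all answers simultaneously.*

**A universal adaptive protocol:** Our main result is one protocol that competes with all offline protocols at once. It is given $m$, but no class of queries. It answers linear queries with the same tolerances as the offline protocol, and its cost does not depend on the number of rounds. The proof never uses linearity, so it also covers nonlinear functionals, hypothesis tests and learning problems.

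The closest results are in the centralized model, where Bun, Steinke and Ullman [BSU17] first separated offline, online and adaptive queries. Nikolov, Tang and Ullman [NTU26] compete with the best offline factorization mechanism for oblivious online linear queries. Nikolov and Tang [NT26] extend this to adaptive queries, using private tests run by the curator. Both lose only polylogarithmic factors. In the local model, factorization mechanisms are known to be nearly optimal among *non-interactive* offline protocols [ENU20]. Our benchmark is the best *fully interactive* protocol for arbitrary tasks, so we have no factorization to start from.

**The square is necessary:** On a domain of size $J$, any $J^2$ bounded offline queries need about $J$ users. We show that $J^2$ adaptive queries need about $J^2$ users, as many as it takes to learn $p$ in total variation. So adaptivity is not free once the domain is fixed, and the polylogarithmic overhead of [NT26] is impossible in this model.

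**Users must be reused:** For a histogram whose bins are revealed one at a time, every protocol that consults each user in only one round needs $J^{\Omega(1)}$ users, while ours needs $\mathrm{polylog}(J)$. An exponential gap between sequential and full interaction was previously shown for a specially constructed problem [JMR20].

**Techniques:** We compare $p$ with a public hypothesis and improve the hypothesis by multiplicative weights, as in [HR10]. An offline protocol is summarized, near the hypothesis, by a quadratic form. This is a variant of the reference-distribution method that Feldman [Fel17] and Chen and Rakhlin [CR25] use for problems known in advance.

The main new step is to follow these quadratic forms online so that every domain element pays only a polylogarithmic privacy cost (Lemma 3.3). It uses the dyadic decomposition of [DNPR10, CSS11]. Like [NTU26], it passes from an average over columns to a maximum, though by a different argument.

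The lower bounds hide one informative query among decoys drawn from the server's posterior. They build on the posterior view of protocols in [JMNR19] and on the information-budget arguments of [BGM+16, DR19].

**Scope:** We bound the number of users and make no claim about running time. The lower bounds use two features of the model in [Bas18]: the analyst sees the users' messages, and its strategy may depend on $p$. The upper bound holds against such an analyst, and hence against weaker ones.

## 2 Preliminaries and Definitions

We assume $J\ge2$ and $0<\epsilon\le1$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. Let $\mathcal E$ be the set of positive semidefinite $J\times J$ matrices with diagonal entries at most $1$. Write $\|u\|_M=\sqrt{u^\top Mu}$. For $M\in\mathcal E$ we have $\|u\|_M\le\|u\|_1$.

### 2.1 Interactive Local Differential Privacy

We use the fully interactive model [JMNR19]. A protocol writes a public transcript in rounds. The analyst opens a round by posting a query, and the server closes it by posting an answer. In between, the server may post random values and call on users finitely many times. To call user $i$, it posts a channel $W$, and the user posts a message $b\sim W(\cdot\mid v_i)$.

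The moves of the server and the analyst are randomized functions of the transcript so far. The analyst's strategy may also depend on $p$. We use discrete notation; for continuous messages, read densities for probabilities.

**Definition 2.1 ($\epsilon$-LDP).** A protocol is $\epsilon$-LDP if, for every analyst, changing one input $v_i$ changes the probability of any set of transcripts by a factor of at most $e^\epsilon$.

For a possibly partial transcript $T$, let $L_i(x)$ be the product of $W(b\mid x)$ over the messages of user $i$. Given the inputs, $T$ has probability $c(T)\prod_iL_i(v_i)$, where $c(T)$ accounts for the moves of the server and the analyst. This gives the following.

**Fact 2.2.**

(a) A protocol is $\epsilon$-LDP if and only if, almost surely, $L_i(x)\le e^\epsilon L_i(x')$ for all $i,x,x'$ at all times.

(b) If the inputs are independent with $v_i\sim p_i$, then $T$ has probability $c(T)\prod_i\langle L_i,p_i\rangle$. Given $T$, the inputs remain independent, and the law of $v_i$ is proportional to $p_i(x)L_i(x)$.

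### 2.2 Accuracy Definitions

A *task* $G$ consists of a space of answers and, for every distribution $p$, a measurable set $G(p)$ of correct answers. A linear query $q$ with tolerance $\alpha$ is the task
$$G(p)=[\langle q,p\rangle-\alpha,\ \langle q,p\rangle+\alpha].$$

#### 2.2.1 Offline queries

A family of tasks is **$m$-feasible** if there is an $\epsilon$-LDP protocol with $m$ users, designed for that family, with the following property. For each task $G$ in the family, there is a randomized function of the transcript that, for every $p$, lies in $G(p)$ with probability at least $2/3$. We do not require the answers to be correct simultaneously, which only strengthens our upper bound.

**Fact 2.3.** The family of all linear queries with tolerance $\alpha$ and $\|q\|^2\le\alpha^2\epsilon^2m/15$ is $m$-feasible.

*Proof.* Each user posts the basis vector $e_{v_i}$ with every bit flipped independently with probability $1/(1+e^{\epsilon/2})$ [EPK14]. This is $\epsilon$-LDP. After debiasing, the noise in each coordinate has variance at most $4/\epsilon^2$. The resulting unbiased estimate of $\langle q,p\rangle$ has variance at most $5\|q\|^2/(\epsilon^2m)$. Apply Chebyshev's inequality. ∎

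#### 2.2.2 Adaptive queries

Our protocol responds to a task $G$ with a distribution $\nu$ on answers. We call $\nu$ **valid** if $\nu(G(p))\ge3/5$. If $G(p)$ is an interval, as it is for a linear query, then any median of a valid $\nu$ is a correct answer.

For the lower bounds we require less. A protocol *answers $d$ adaptive linear queries with tolerance $\alpha$* if, for every $p$, every analyst and each $k\le d$, its $k$-th answer $y_k$ is within $\alpha$ of $\langle q_k,p\rangle$ with probability at least $2/3$. By Markov's inequality, this holds whenever the expected maximum error, the criterion of [Bas18], is at most $\alpha/3$.

### 2.3 Matrix and martingale facts

**Fact 2.4.**

(a) For positive definite $X,Y$,
$$\operatorname{tr}(Y\log Y-Y\log X-Y+X)\ge\|Y^{1/2}-X^{1/2}\|_F^2 .$$

(b) (Araki and Yamagami [AY81].) With $|A|=(A^\top A)^{1/2}$, all square matrices $A,A'$ of the same size satisfy $\big\||A|-|A'|\big\|_F\le\sqrt2\,\|A-A'\|_F$.

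Part (a) follows by expanding both sides in the eigenbases of $X$ and $Y$ and using $y\log(y/x)-y+x\ge(\sqrt y-\sqrt x)^2$.

**Fact 2.5 (Azuma–Hoeffding).** Let $(Z_j)$ be a martingale with $Z_0=0$. Suppose that, given the past, its $j$-th increment lies in an interval of length $2c_j$, where $c_j$ is determined by the past. If $\sum_jc_j^2\le V$ always, then for every $\Lambda>0$,
$$\Pr\big[\max_j|Z_j|>\sqrt{2V\Lambda}\big]\le2e^{-\Lambda}.$$

## 3 An $\epsilon$-LDP Protocol for Adaptive Tasks

Fix $m\ge1/\epsilon^2$ and put
$$\rho=\frac1{40\,\epsilon\sqrt m}.$$
The server keeps a hypothesis $h$ and a matrix $R$ for which it has checked that $\|R(p-h)\|\le\rho$. Section 3.1 shows that, for a suitable $R$, this one inequality is enough to answer all the tasks seen so far. Section 3.2 updates $R$ as tasks arrive. Section 3.3 gives the private measurements used to check each update, and Section 3.4 assembles the protocol.

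### 3.1 Certificates from Offline Protocols

**Lemma 3.1.** Fix an $\epsilon$-LDP protocol with $n$ users and, if it has an analyst, one strategy for that analyst. Let $P_p$ be the law of the transcript when the inputs are i.i.d. from $p$. For every distribution $h$ there is $M\in\mathcal E$ such that
$$\mathrm{KL}(P_h\,\|\,P_p)\le3n\epsilon^2\|p-h\|_M^2\qquad\text{for all }p.$$

*Proof.* Let $f_i(x)=L_i(x)/\langle L_i,h\rangle-1$ and $\xi_i=\langle f_i,p\rangle=\langle f_i,p-h\rangle$. By Fact 2.2(a), $1+f_i(x)\in[e^{-\epsilon},e^\epsilon]$. Hence $f_i(x)^2\le3\epsilon^2$ and $\xi_i\ge1/e-1$.

By Fact 2.2(b), $P_p/P_h=\prod_i(1+\xi_i)$. The factor $1+\xi_i$ is itself the likelihood ratio of the experiment in which only user $i$ draws from $p$. Therefore $\mathbb E_h[\xi_i]=0$. Since $\log(1+\xi)\ge\xi-\xi^2$ for $\xi\ge1/e-1$,
$$\mathrm{KL}(P_h\,\|\,P_p)=-\sum_i\mathbb E_h\log(1+\xi_i)\le\sum_i\mathbb E_h[\xi_i^2].\tag{1}$$
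Take $M=\frac1{3n\epsilon^2}\sum_i\mathbb E_h[f_if_i^\top]$. ∎

We say that a positive semidefinite matrix $M$ **certifies** a task $G$ at $h$ if there is a distribution $\nu$ on answers such that
$$\nu(G(p'))\ge\frac23-\frac{\|p'-h\|_M}{30\rho}\qquad\text{for every distribution }p'.\tag{2}$$
Let $K(G,h)$ be the closure of the set of $M\in\mathcal E$ that certify $G$ at $h$.

**Lemma 3.2.**

(a) The set $K(G,h)$ is compact and convex. If $M\in K(G,h)$, then $M+I$ certifies $G$ at $h$.

(b) If a family $\mathcal G$ is $m$-feasible, then $\bigcap_{G\in\mathcal G}K(G,h)\ne\emptyset$ for every $h$.

*Proof.* (a) The map $M\mapsto\|u\|_M$ is concave, so the pairs $(M,\nu)$ that satisfy (2) form a convex set. Thus $K(G,h)$ is a closed convex subset of the compact set $\mathcal E$. If $M\in K(G,h)$, some certificate $M'$ is within operator-norm distance $1$ of $M$. Then $M'\preceq M+I$, so $M+I$ is also a certificate.

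(b) Apply Lemma 3.1 to the offline protocol, obtaining $M\in\mathcal E$. For $G\in\mathcal G$, let $\nu$ be the law of the offline answer to $G$ when the inputs are drawn from $h$. By Pinsker's inequality,
$$\nu(G(p'))\ge\tfrac23-\mathrm{TV}(P_h,P_{p'})\ge\tfrac23-\epsilon\sqrt{3m/2}\,\|p'-h\|_M .$$
Since $\epsilon\sqrt{3m/2}\le1/(30\rho)$, this one $M$ certifies every $G\in\mathcal G$. ∎

### 3.2 Tracking Certificates Online

As tasks arrive, their common certificates form a shrinking sequence of convex sets. We choose a point in each set, and a square root of it, so that no column of the square root moves much.

For an integer $t\ge1$, let $t^-$ be $t$ with its lowest binary $1$ replaced by $0$. Fix an integer $\ell\ge2$ and set
$$B_0=65\,\ell\log(4J),\qquad B=2B_0\log(2J).$$
For a positive diagonal matrix $D$, define
$$X(D,M)=D^{1/2}(M+I)D^{1/2},\qquad\Phi(X)=\operatorname{tr}\big(X\log(JX)-X\big)+1 .$$

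> **Algorithm 1** $\mathsf{Track}$
>
> **Input:** nonempty compact convex sets $\mathcal E\supseteq K_1\supseteq K_2\supseteq\cdots$, one at a time, fewer than $2^\ell$ in all.
>
> Set $R_0=0$ and $D_1=I/J$. On receiving $K_t$:
>
> 1. Let $M_t$ minimize $\Phi(X(D_t,M))$ over $M\in K_t$, and put $X_t=X(D_t,M_t)$.
> 2. Output $R_t=X_t^{1/2}D_t^{-1/2}$ and $\Delta_t=R_t-R_{t^-}$.
> 3. For each $x\in[J]$, set $D_{t+1}(x,x)=D_t(x,x)\,\big(1+\|\Delta_te_x\|^2/B_0\big)$.

**Lemma 3.3.** We have $R_t^\top R_t=M_t+I$ with $M_t\in K_t$. For every $x\in[J]$,
$$\|\Delta_te_x\|^2\le8\ \text{ for all }t,\qquad\text{and}\qquad\sum_t\|\Delta_te_x\|^2\le B .$$

*Proof.* The identity is immediate. It shows that the columns of $R_t$ have squared norm at most $2$, which gives $\|\Delta_te_x\|^2\le8$. For the last claim, define
$$\mu_t=\Phi(X_t),\qquad w_t=\operatorname{tr}D_t,\qquad a_t=\mu_t+w_t,\qquad a_0=0 .$$

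*Step 1: the potential increases.* We have $\Phi(X)=\sum_j\phi(\theta_j)$, where the $\theta_j$ are the eigenvalues of $X$ and $\phi(\theta)=\theta\log(J\theta)-\theta+1/J$. The function $\phi$ is nonnegative and increasing on $[1/J,\infty)$, and $X(D_t,M)\succeq D_t\succeq I/J$. Also, $X(D_t,M)$ has the same eigenvalues as $(M+I)^{1/2}D_t(M+I)^{1/2}$, and $D_t$ is nondecreasing in $t$. Hence $\Phi(X(D_t,M))$ is nonnegative and nondecreasing in $t$ for each fixed $M$.

Let $1\le s<t$ and $Y=X(D_s,M_t)$. The gradient of $\Phi$ at $X_s$ is $\log(JX_s)$. Since $M_t\in K_s$, the optimality of $M_s$ gives $\operatorname{tr}\big(\log(JX_s)(Y-X_s)\big)\ge0$. Together with Fact 2.4(a), this yields
$$\mu_t-\mu_s\ge\Phi(Y)-\Phi(X_s)\ge\operatorname{tr}(Y\log Y-Y\log X_s-Y+X_s)\ge\|Y^{1/2}-X_s^{1/2}\|_F^2 .\tag{3}$$
In particular, $a_t$ is nondecreasing.

*Step 2: the potential pays for weighted movement.* If the columns of a matrix $C$ have squared norm at most $2$, then
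$$\|C(D_t^{1/2}-D_s^{1/2})\|_F^2\le2(w_t-w_s).\tag{4}$$
Note that $X_t^{1/2}=|R_tD_t^{1/2}|$ and $Y^{1/2}=|R_tD_s^{1/2}|$. So Fact 2.4(b) and (4) give $\|X_t^{1/2}-Y^{1/2}\|_F\le2\sqrt{w_t-w_s}$. Next,
$$(R_t-R_s)D_t^{1/2}=(X_t^{1/2}-Y^{1/2})+(Y^{1/2}-X_s^{1/2})-R_s(D_t^{1/2}-D_s^{1/2}).$$
By (3) and (4), this matrix has Frobenius norm at most $\sqrt{\mu_t-\mu_s}+(2+\sqrt2)\sqrt{w_t-w_s}$. Cauchy–Schwarz then gives
$$\|(R_t-R_s)D_t^{1/2}\|_F^2\le13\,(a_t-a_s).\tag{5}$$
This also holds for $s=0$, where the left side is at most $2w_t$.

*Step 3: the total weight stays below $2$.* The intervals $(s^-,s]$ with $s<2^\ell$ have $\ell$ possible lengths, and those of equal length are disjoint. Summing (5) therefore gives
$$w_{t+1}=1+\frac1{B_0}\sum_{s\le t}\|\Delta_sD_s^{1/2}\|_F^2\le1+\frac{13\,\ell\,a_t}{B_0}.$$
Suppose $w_t\le2$. Then $1\le\operatorname{tr}X_t\le4$, so $\mu_t\le4\log(4J)$ and $a_t\le5\log(4J)$. Hence $w_{t+1}\le2$. Since $w_1=1$, the bound holds for all $t$.

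Finally, for each $x$,
$$\prod_{s\le t}\big(1+\|\Delta_se_x\|^2/B_0\big)=J\,D_{t+1}(x,x)\le2J .$$
Take logarithms and use $\log(1+y)\ge y/2$ for $y\in[0,1]$. ∎

### 3.3 Measuring with Reused Users

The next procedure estimates $\langle f,p\rangle$ for adaptively chosen vectors $f$, using one group of $n_0$ users throughout. Its stopping rule is a privacy filter in the sense of [RRUV16], applied to likelihoods that anyone can compute.

> **Algorithm 2** $\mathsf{Meas}$
>
> **Parameters:** $n_0,S,\Gamma,\beta_0$. Put $\Lambda=\log(6n_0JS/\beta_0)$ and $\sigma=\epsilon/(8\sqrt\Lambda)$.
>
> Initially $\hat L_i(x)=1$ for all $i,x$. On a request $f\in\mathbb R^J$:
>
> 1. Put $a=\sigma f/\Gamma$. Each user $i$ posts a random sign $b_i$ with mean $a(v_i)$.
> 2. Multiply each $\hat L_i(x)$ by $1+b_ia(x)$. If $|\log\hat L_i(x)|>\epsilon/4$ for some $i,x$, stop the whole protocol.
> 3. Return $y=\frac{\Gamma}{\sigma n_0}\sum_ib_i$.

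**Lemma 3.4.** Suppose there are at most $S$ requests $f_1,f_2,\dots$, each determined by the transcript so far, and that $\sum_sf_s(x)^2\le\Gamma^2$ always holds for every $x$.

(a) At all times, $|\log\hat L_i(x)|\le\epsilon/2$ for all $i,x$.

(b) Let the inputs be i.i.d. from $p$. With probability at least $1-\beta_0$, $\mathsf{Meas}$ never stops and every estimate satisfies
$$|y-\langle f,p\rangle|\le\frac{13\,\Gamma\Lambda}{\epsilon\sqrt{n_0}}.$$

*Proof.* Write $a_s=\sigma f_s/\Gamma$. Then $\sum_sa_s(x)^2\le\sigma^2$ and $\sigma\le\epsilon/8$.

(a) Before each request, $|\log\hat L_i(x)|\le\epsilon/4$. One request changes this quantity by at most $2\sigma\le\epsilon/4$.

(b) We control three events.

*Stopping.* Condition on the inputs and fix $i,x$. Let $b_{i,s}$ be the $s$-th sign of user $i$. The partial sums $Z=\sum_s(b_{i,s}-a_s(v_i))\,a_s(x)$ form a martingale. By Fact 2.5 with $V=\sigma^2$, they stay within $\sigma\sqrt{2\Lambda}=\sqrt2\,\epsilon/8$ of zero, except with probability $2e^{-\Lambda}$. We have $|\log(1+y)-y|\le y^2$ for $|y|\le1/2$, and $|\sum_sa_s(v_i)a_s(x)|\le\sigma^2$. Therefore
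$$|\log\hat L_i(x)|\le|Z|+2\sigma^2<\epsilon/4 .$$

*Bias from reuse.* From now on, condition only on the transcript. Put $r_i(x)=\hat L_i(x)/\langle\hat L_i,p\rangle$, which is at most $e$ by (a). By Fact 2.2(b), the inputs are conditionally independent, with laws $p(x)r_i(x)$. So on a request with scaled vector $a$, the signs are conditionally independent, with means $\bar a_i=\sum_xp(x)r_i(x)a(x)$.

When $b_i$ is posted, $r_i(x)$ changes by
$$r_i(x)\,\frac{b_i\,(a(x)-\bar a_i)}{1+b_i\bar a_i}.$$
Since $b_i=\pm1$ with probabilities $(1\pm\bar a_i)/2$, this change has mean zero. Its absolute value is at most $\frac{8e}7|a(x)-\bar a_i|$. By Jensen's inequality, $\bar a_i^2\le e\sum_{x'}p(x')a(x')^2$. Summed over all users and requests, the squares of these bounds are therefore at most
$$2\,(8e/7)^2(1+e)\,n_0\sigma^2\le72\,n_0\sigma^2 .$$
Apply Fact 2.5 to $\sum_i(r_i(x)-1)$, revealing one sign at a time. Except with probability $2Je^{-\Lambda}$, at all times and for all $x$,
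$$\Big|\frac1{n_0}\sum_ir_i(x)-1\Big|\le12\sigma\sqrt{\Lambda/n_0}\le\frac{1.5}{\sqrt{n_0}} .$$
The conditional mean of $y$ is $\sum_xf(x)p(x)\frac1{n_0}\sum_ir_i(x)$. It is then within $1.5\,\Gamma/\sqrt{n_0}$ of $\langle f,p\rangle$.

*Noise.* By Hoeffding's inequality, each $y$ is within $8\sqrt2\,\Gamma\Lambda/(\epsilon\sqrt{n_0})$ of its conditional mean, except with probability $2e^{-\Lambda}$.

The total failure probability is at most $(2n_0J+2J+2S)e^{-\Lambda}\le\beta_0$, and $8\sqrt2+1.5<13$. ∎

### 3.4 The Full Protocol

Let $\beta\in(0,1/2]$ and $\lambda=\log(Jm/\beta)$. Let $\ell\ge2$ be the least integer with $2^{\ell-2}\rho^2\ge JB$, where $B$ depends on $\ell$ as in Section 3.2. For a large absolute constant $C$, set
$$\kappa=\lceil C\lambda\rceil,\qquad\tau=\frac\rho{6\ell},\qquad H=1+\Big\lfloor\frac{32\,\kappa\log J}{\tau^2}\Big\rfloor .$$
We run $\mathsf{Meas}$ with
$$S=2^\ell\kappa,\qquad\Gamma^2=2\kappa^2B,\qquad\beta_0=\frac\beta{2H},$$
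and with the least $n_0$ for which $13\,\Gamma\Lambda/(\epsilon\sqrt{n_0})\le\tau$. The users are divided into $H$ groups of size $n_0$.

> **Algorithm 3** $\mathsf{Prot}_{\mathsf{Univ}}$: $\epsilon$-LDP protocol for adaptive tasks
>
> To *start an epoch*, take an unused group (stop if there is none), restart $\mathsf{Meas}$ on it, restart $\mathsf{Track}$, and set $t=0$, $K_0=\mathcal E$, $R_0=0$.
>
> Let $h$ be uniform and start an epoch. On receiving a task $G$:
>
> 1. Let $\mathcal V_t$ be the set of distributions $p'$ with $\|R_t(p'-h)\|\le\rho$. If some $\nu$ has $\nu(G(p'))\ge3/5$ for all $p'\in\mathcal V_t$, output $\nu$ and end the round.
> 2. Increase $t$ by $1$ and put $K_t=K_{t-1}\cap K(G,h)$. If $K_t=\emptyset$, output "infeasible" and stop. Otherwise obtain $R_t$ and $\Delta_t$ from $\mathsf{Track}$.
> 3. Repeat $\kappa$ times:
>    - Draw a fresh uniform $g\in\{\pm1\}^J$, post it, and put $f=\Delta_t^\top g$. If $f(x)^2>2\kappa\|\Delta_te_x\|^2$ for some $x$, stop.
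>    - Obtain an estimate $y$ of $\langle f,p\rangle$ from $\mathsf{Meas}$.
>    - If $|y-\langle f,h\rangle|>2\tau$, raise an *alarm*. Let $\zeta$ be the sign of $y-\langle f,h\rangle$. Replace $h$ by the distribution proportional to $h(x)\exp\big(\zeta\tau f(x)/(16\kappa)\big)$, start a new epoch, and go to Step 1.
> 4. Go to Step 1.

We first check that the subroutines are used within their limits.

**Lemma 3.5.** In every execution and every epoch, $\mathsf{Track}$ receives fewer than $2^\ell-1$ sets, and the requests to $\mathsf{Meas}$ satisfy the hypotheses of Lemma 3.4. In particular, every round terminates.

*Proof.* Suppose $R_t$ is produced while the protocol handles $G$. By Lemmas 3.2(a) and 3.3, $R_t^\top R_t$ certifies $G$ at $h$, say with the distribution $\nu$. Step 1 has just failed, so some $p'\in\mathcal V_{t-1}$ has $\nu(G(p'))<3/5$. By (2), $\|R_t(p'-h)\|>2\rho$, whereas $\|R_{t-1}(p'-h)\|\le\rho$. Since $\|p'-h\|^2\le2$, it follows that
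$$\|R_t-R_{t-1}\|_F^2>\rho^2/2 .$$

For odd $t$ we have $\Delta_t=R_t-R_{t-1}$. If $\mathsf{Track}$ received $2^\ell-1$ sets, the odd indices alone would give $\sum_t\|\Delta_t\|_F^2>2^{\ell-2}\rho^2\ge JB$. This contradicts Lemma 3.3.

Hence an epoch makes at most $S$ requests. By the check in Step 3, they satisfy
$$\sum_sf_s(x)^2\le2\kappa^2\sum_t\|\Delta_te_x\|^2\le\Gamma^2 .$$
There are at most $H$ epochs, so every round terminates. ∎

**Theorem 3.6 (Privacy Guarantee).** Algorithm 3 is $\epsilon$-LDP, whether or not the tasks are feasible.

*Proof.* Each user takes part in at most one run of $\mathsf{Meas}$, and her likelihood $L_i$ is proportional to $\hat L_i$. Apply Lemma 3.5, Lemma 3.4(a) and Fact 2.2(a). ∎

**Theorem 3.7 (Accuracy of Algorithm 3).** Let $m\ge1/\epsilon^2$ and $\beta\in(0,1/2]$. Algorithm 3 uses
$$n=O\big(\epsilon^2m^2\log^{13}(Jm/\beta)\big)$$
users. For every $p$ and every analyst, the following hold with probability at least $1-\beta$, over any number of rounds.

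1. Every distribution that the protocol outputs is valid. In particular, taking medians answers every linear query within its tolerance.
2. The protocol does not stop as long as the tasks received so far form an $m$-feasible family.

The idea is as follows. The matrix $R_t$ is a sum of at most $\ell$ increments $\Delta_s$. Each increment is checked with signs drawn after it is fixed, so the analyst cannot steer around the check. If all checks pass, then $p\in\mathcal V_t$. If one fails, then $h$ moves toward $p$, which can happen only $\tilde O(\epsilon^2m)$ times.

*Proof.* **Number of users.** We have $\ell=O(\lambda)$, $B=O(\lambda^3)$, $\Gamma^2=O(\lambda^5)$ and $\tau^{-2}=O(\epsilon^2m\lambda^2)$. Hence $H=O(\epsilon^2m\lambda^4)$. Some $n_0=O(m\lambda^9)$ meets the requirement on the group size, since then $\Lambda=O(\lambda)$. This gives the bound on $n=Hn_0$.

**A good event.** Consider the following conditions.

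- (i) No run of $\mathsf{Meas}$ stops, and all its estimates have error at most $\tau$.
- (ii) The check on $f(x)^2$ in Step 3 never fails.
- (iii) Whenever Step 3 draws all $\kappa$ sign vectors, at least one of them satisfies $|\langle g,\Delta_t(p-h)\rangle|\ge\frac12\|\Delta_t(p-h)\|$.

Each group is unused when its epoch starts, so its inputs are i.i.d. from $p$ given the past. By Lemma 3.4(b), (i) fails with probability at most $H\beta_0=\beta/2$.

Step 3 is entered at most $H2^\ell$ times. Each time, $\Delta_t$ and $h$ are fixed before the signs are drawn. For a fixed vector $u$, Hoeffding's inequality gives $\Pr[\langle g,u\rangle^2>2\kappa\|u\|^2]\le2e^{-\kappa}$. Since $\mathbb E\langle g,u\rangle^4\le3\|u\|^4$, the Paley–Zygmund inequality gives $\Pr[|\langle g,u\rangle|\ge\|u\|/2]\ge3/16$. So (ii) or (iii) fails with probability at most
$$H2^\ell\big(2\kappa Je^{-\kappa}+(13/16)^\kappa\big).$$
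We have $\kappa JH2^\ell\le\kappa^2e^{O(\lambda)}$, with an implied constant independent of $C$. The displayed probability is therefore at most $\beta/2$ for large $C$. From now on, assume (i)–(iii).

**Validity.** Suppose Step 3 ends without an alarm. By (i), each of its sign vectors satisfies
$$|\langle g,\Delta_t(p-h)\rangle|=|\langle f,p-h\rangle|\le3\tau .$$
By (iii), $\|\Delta_t(p-h)\|\le6\tau$. Whenever Step 1 is executed, this bound holds for all increments $\Delta_1,\dots,\Delta_t$ of the current epoch. The sum $R_t=\Delta_t+\Delta_{t^-}+\cdots$ has at most $\ell$ terms, so
$$\|R_t(p-h)\|\le6\ell\tau=\rho .$$
Thus $p\in\mathcal V_t$, and any $\nu$ output in Step 1 is valid.

**Number of epochs.** At an alarm, (i) gives $\zeta\langle f,p-h\rangle>\tau$. Also $\|f\|_\infty^2\le16\kappa$, since $\|\Delta_te_x\|^2\le8$. Let $\eta=\tau/(16\kappa)$, and let $h'$ be the new hypothesis. By Hoeffding's lemma,
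$$\mathrm{KL}(p\|h')-\mathrm{KL}(p\|h)=-\eta\zeta\langle f,p\rangle+\log\sum_xh(x)e^{\eta\zeta f(x)}\le-\eta\tau+8\kappa\eta^2=-\frac{\tau^2}{32\kappa}.$$
This divergence starts at no more than $\log J$ and is never negative. So there are at most $H-1$ alarms, and the groups do not run out.

The only remaining way to stop is to find $K_t=\emptyset$. By Lemma 3.2(b), this implies that the tasks received so far are not $m$-feasible. ∎

**Unknown $m$:** Start with $m=\lceil1/\epsilon^2\rceil$ and failure probability $\beta/2$. On the output "infeasible", restart with new users, twice the value of $m$ and half the failure probability. With probability at least $1-\beta$, all outputs are valid. Moreover, the number of users recruited by any time is $\tilde O(\epsilon^2m_*^2)$, where $m_*\ge1/\epsilon^2$ is the least value for which the tasks so far are $m_*$-feasible.

**Relation to the offline bound of [Bas18]:** Given an $m$-feasible family, even an infinite one, the server can act as its own analyst. It submits tasks that fail Step 1 until none is left, which takes finitely many rounds by Lemma 3.5. It then has valid outputs for the whole family at once.

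Now let $A$ be a matrix whose columns have norm at most $r$. The queries $\{A^\top u:\|u\|=1\}$ with tolerance $\alpha\le r$ are $O(r^2/(\alpha^2\epsilon^2))$-feasible. This follows from the $\epsilon$-LDP randomizer for the ball that is unbiased and has variance $O(r^2/\epsilon^2)$ in every direction (see [ENU20]). Answering all of them determines $Ap$ to within $2\alpha$ in $L_2$, using $\tilde O(r^4/(\alpha^4\epsilon^2))$ users. Up to logarithms, this is the rate $r\,(n\epsilon^2)^{-1/4}$ of [Bas18].

## 4 On Tightness of the Bound

### 4.1 Decoy Queries

Both lower bounds use the same analyst. Let $\Sigma$ be a finite set, and let $\{p_z:z\in\Sigma^N\}$ be distributions such that
$$\|p_z-p_{z'}\|_1\le2\gamma/N\quad\text{whenever $z,z'$ differ in one coordinate.}\tag{6}$$

At the start of round $k$, the *decoy analyst* draws $w_k\in\Sigma^N$ with probability proportional to $\prod_i\langle L_i,p_{w_k}\rangle$. It then posts a query determined by $w_1,\dots,w_k$. For the analysis, we record $w_k$ in the transcript. We compare two experiments.

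- In $\mathsf D$, $z$ is uniform, the inputs are i.i.d. from $p_z$, and the decoy analyst plays $d$ rounds. Let $T$ be the transcript.
- The experiment $\mathsf R_k$ is the same before round $k$. In round $k$, the analyst uses $w_k=z$.

For each fixed $z$, both experiments use a legal analyst. So an accurate protocol answers round $k$ correctly with probability at least $2/3$ in each.

Fix the transcript up to and including $w_k$ and its query. Let $Q_z$ be the law of the rest of round $k$ when the inputs are independent with laws proportional to $p_zL_i$. Define
$$\delta_k=\mathbb E_{\mathsf D}\,\mathrm{KL}(Q_z\,\|\,Q_{w_k}).$$

**Lemma 4.1.**

(a) The laws of $y_k$ in $\mathsf D$ and in $\mathsf R_k$ are within total variation distance $\sqrt{\delta_k/2}$.

(b) Suppose $N\ge500$ and $n\epsilon^2\gamma^2\le10^{-5}N^2$. Let $\mathcal B$ be an event determined by $(z,T)$. Suppose that, for each fixed $T$, it holds for at most an $e^{-N/32}$ fraction of all $z$. Then $\Pr_{\mathsf D}[\mathcal B]\le1/10$.

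*Proof.* (a) By Fact 2.2(b), the decoy $w_k$ is drawn from the posterior of $z$ given the earlier transcript. So the transcript up to and including $w_k$ has the same law in both experiments. Given this transcript and $z$, the rest of the round has law $Q_z$ in $\mathsf D$ and law $Q_{w_k}$ in $\mathsf R_k$. The distance is therefore at most $\mathbb E_{\mathsf D}\mathrm{TV}(Q_z,Q_{w_k})$. Apply the inequalities of Pinsker and Jensen.

(b) The decoy analyst does not depend on $z$, so Lemma 3.1 applies. Let $z^{(j)}$ be $z$ with coordinate $j$ resampled. The independence of the coordinates, the convexity of KL divergence, and (6) give
$$I(z;T)\le\sum_{j=1}^NI(z_j;T\mid z_{-j})\le\sum_{j=1}^N\mathbb E\,\mathrm{KL}\big(P_{p_z}\,\|\,P_{p_{z^{(j)}}}\big)\le\frac{12\,n\epsilon^2\gamma^2}N .$$
Under the product of the marginals of $z$ and $T$, the event $\mathcal B$ has probability at most $e^{-N/32}$. By data processing, $I(z;T)\ge\Pr_{\mathsf D}[\mathcal B]\,N/32-\log2$. Hence
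$$\Pr_{\mathsf D}[\mathcal B]\le384\cdot10^{-5}+\frac{32\log2}{500}<\frac1{10}.\qquad∎$$

### 4.2 The Square Is Necessary

**Theorem 4.2.** Let $0<\alpha\le1/50$. Every $\epsilon$-LDP protocol that answers $d$ adaptive linear queries $q\in[-1,1]^J$ with tolerance $\alpha$ uses
$$n=\Omega\left(\frac{\min(d,J^2)}{\alpha^2\epsilon^2}\right)$$
users.

*Proof.* Let $N=\lfloor J/2\rfloor$ and $\gamma=5\alpha\le1/10$. Identify $2N$ domain elements with $[N]\times\{\pm1\}$, and ignore any remaining element. For $z,w\in\{\pm1\}^N$, define
$$p_z(j,s)=\frac{1+\gamma sz_j}{2N},\qquad q_w(j,s)=sw_j .$$
Then (6) holds, and $\langle q_w,p_z\rangle=\gamma\langle w,z\rangle/N$.

If $N<500$, it suffices to prove $n=\Omega(1/(\alpha^2\epsilon^2))$. An answer to the single query $q_z$ distinguishes $p_z$ from $p_{-z}$, and $\|p_z-p_{-z}\|_1=2\gamma$. Lemma 3.1 and Pinsker's inequality give $1/3\le\sqrt{6n\epsilon^2\gamma^2}$, as required.

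Now let $N\ge500$, and let the query in round $k$ be $q_{w_k}$. We claim that
$$\sum_{k=1}^d\delta_k\le300\,n\epsilon^2\gamma^2.\tag{7}$$

Consider one message of round $k$, sent by user $i$ through a channel $W$. Just before it is sent, let $\pi$ and $\pi'$ be the distributions proportional to $p_zL_i$ and $p_{w_k}L_i$. Let $P$ and $P'$ be the corresponding laws of the message. Put $\pi_b(x)=\pi(x)W(b\mid x)/P(b)$.

The ratio $\pi'/\pi$ lies between $\big(\frac{1-\gamma}{1+\gamma}\big)^2$ and its reciprocal. Hence $|\pi'-\pi|\le5\gamma\pi$ pointwise, and $P'\ge P/2$. Moreover,
$$|P'(b)-P(b)|=\Big|\sum_x(\pi'(x)-\pi(x))\big(W(b\mid x)-P(b)\big)\Big|\le5\gamma\,P(b)\,\|\pi_b-\pi\|_1 .$$
Bounding KL divergence by $\chi^2$ divergence and then using Pinsker's inequality, we get
$$\mathrm{KL}(P\|P')\le\sum_b\frac{(P(b)-P'(b))^2}{P'(b)}\le100\gamma^2\sum_bP(b)\,\mathrm{KL}(\pi_b\|\pi).$$

The last sum equals $\sum_bP(b)\mathrm{KL}(\pi_b\|p_z)-\mathrm{KL}(\pi\|p_z)$. This is the expected increase, in $\mathsf D$, of the divergence of user $i$'s posterior from $p_z$. That divergence starts at $0$ and changes only when user $i$ speaks. By Fact 2.2(a), it never exceeds $(e^\epsilon-1)^2\le3\epsilon^2$. By the chain rule, $\sum_k\delta_k$ is the expected sum of $\mathrm{KL}(P\|P')$ over all messages. Telescoping for each user proves (7).

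Suppose that $n\epsilon^2\gamma^2\le10^{-5}\min(d,N^2)$. By (7), some round $k$ has $\sqrt{\delta_k/2}\le1/10$.

In $\mathsf R_k$, the true value of the $k$-th query is $5\alpha$. So $y_k\ge4\alpha$ with probability at least $2/3$.

In $\mathsf D$, consider the event $\langle w_k,z\rangle>N/2$. For fixed $w_k$, it holds for at most an $e^{-N/8}$ fraction of all $z$. By Lemma 4.1(b), it has probability at most $1/10$. Outside this event, the true value is at most $2.5\alpha$. So $y_k\ge4\alpha$ with probability at most $1/3+1/10$.

The two probabilities differ by more than $1/10$, contradicting Lemma 4.1(a). ∎

Sample splitting uses $O(d\log d/(\alpha^2\epsilon^2))$ users [Bas18], and learning $p$ in $L_1$ uses $O(J^2/(\alpha^2\epsilon^2))$ users [DJW13]. So Theorem 4.2 determines the cost of the adaptive problem of [Bas18] for every domain size, up to a factor $O(\log d)$.

**Corollary 4.3.** There is a constant $C_0$ such that, for every $m\ge C_0/\epsilon^2$, some $m$-feasible family of linear queries on a domain of size $O(\epsilon^2m)$ requires $\Omega(\epsilon^2m^2)$ users in the adaptive setting. Thus Theorem 3.7 is optimal up to logarithmic factors, even among protocols that know the family.

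*Proof.* Take $\alpha=1/50$ and $J=\lfloor\alpha^2\epsilon^2m/15\rfloor$. By Fact 2.3, the family $[-1,1]^J$ is $m$-feasible. Apply Theorem 4.2 with $d=J^2$. ∎

### 4.3 Reusing Users Is Necessary

Call a protocol *single-use* if each user speaks in at most one round. This includes sample splitting and all sequentially interactive protocols. Messages sent before the first query are counted as part of round $1$.

In the *adaptive histogram problem*, the queries are indicators of pairwise disjoint subsets of the domain, and the tolerance is $1/5$. Every such sequence is $\lceil375/\epsilon^2\rceil$-feasible: replace each input by the cell of the partition that contains it, and apply Fact 2.3. Theorem 3.7 therefore solves the problem with $O(\epsilon^{-2}\log^{13}(J/\epsilon))$ users.

**Theorem 4.4.** Let $N\ge500$, $d=N^2$ and $J=8N^3$. Every single-use $\epsilon$-LDP protocol for $d$ rounds of the adaptive histogram problem uses $n=\Omega(J^{2/3}/\epsilon^2)$ users.

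*Proof.* Let $\Sigma=[8d]$, and identify the domain with $[N]\times\Sigma$. Let $p_z$ be uniform on the graph $\{(j,z_j):j\in[N]\}$. Then (6) holds with $\gamma=1$. Let $U_k$ be the union of the graphs of $w_1,\dots,w_k$, with $U_0=\emptyset$. The $k$-th query is the indicator of $U_k\setminus U_{k-1}$, so the queried sets are disjoint. Suppose that $n\epsilon^2\le10^{-5}N^2$.

Only users who have not spoken before can speak in round $k$. Their inputs are i.i.d. from $p_z$ under $Q_z$, and i.i.d. from $p_{w_k}$ under $Q_{w_k}$. Apply (1) to this round alone. We have $\xi_i=0$ for a user who stays silent, and $\xi_i^2\le3\epsilon^2$ otherwise. So $\delta_k$ is at most $3\epsilon^2$ times the expected number of users who speak in round $k$ of $\mathsf D$. Hence $\sum_k\delta_k\le3n\epsilon^2$, and some $k$ has $\sqrt{\delta_k/2}\le1/10$.

The set $U_d$ contains at most an eighth of each row $\{j\}\times\Sigma$. By Hoeffding's inequality, for fixed $U_d$ at most an $e^{-N/32}$ fraction of all $z$ satisfy $p_z(U_d)>1/4$. By Lemma 4.1(b), this event has probability at most $1/10$ in $\mathsf D$. Outside it, the true value of the $k$-th query is at most $1/4$. Therefore
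$$\Pr_{\mathsf D}[y_k>1/2]\le\tfrac13+\tfrac1{10}.$$

In $\mathsf R_k$, the true value is $1-p_z(U_{k-1})$. The pair $(z,U_{k-1})$ has the same law as in $\mathsf D$, so this value is at least $3/4$ with probability at least $9/10$. Therefore
$$\Pr_{\mathsf R_k}[y_k>1/2]\ge\tfrac23-\tfrac1{10}.$$
The gap is at least $2/15>1/10$, contradicting Lemma 4.1(a). ∎

We leave open the optimal logarithmic factor in Theorem 3.7, and the price of adaptivity when the analyst sees the answers but not the users' messages.
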